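# Efficient estimation of SAR models with specific spatial coefficients and heteroskedastic innovations for any number of regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the spatial autoregressive panel model in which each of $n$ regions has its own spatial coefficient and the innovation variances change freely over regions and periods. The existing robust estimator is inefficient, and its theory keeps $n$ fixed. An explicit estimator is constructed that is asymptotically normal and correctly centered as the number of periods $T$ grows, with no condition relating $n$ to $T$. The slopes are estimated at rate $\sqrt{nT}$ and each spatial coefficient at rate $\sqrt T$, with consistent standard errors. Under normal innovations with unknown regional variances, the estimator attains the local asymptotic minimax bound. The result covers every contrast involving polynomially many spatial coefficients. Some such limit is necessary, because no estimator has the same property for the average of all the coefficients.

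## 1. Introduction

In the spatial autoregressive (SAR) model of Cliff and Ord (1973), one parameter measures how a response depends on the responses of neighboring regions. With panel data, this parameter can differ between regions. Cruz, Romero and Melo (2025) proposed the model

$$y_{it}=\sum_{j=1}^n\rho_jw_{ij}y_{jt}+x_{it}^\top\beta+\epsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,\tag{1}$$

where $W=(w_{ij})$ is a known row-standardized weight matrix, $\rho_j$ is the influence of region $j$, and $\beta\in\mathbb R^K$. Their Theorem 2 states that two-stage least squares is asymptotically normal under unknown variances $\sigma_{it}^2$, for fixed $n$ and $T\to\infty$. Their Corollary 2 states that it is inefficient. Yet $n$ exceeds $T$ in their application. In such panels, estimating the $\rho_j$ can bias the slopes by order $1/T$, while the standard error is of order $(nT)^{-1/2}$.

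Several authors have studied models with many spatial coefficients. Aquaro, Bailey and Pesaran (2021) and Chen et al. (2025) treated models in which the slopes are also specific to each region. Zhu et al. (2019) and Peng (2019) estimated influence coefficients like those in (1) under sparsity. Gupta (2023) obtained efficiency by Newton steps when the number of spatial parameters grows slowly.

For common parameters in other panel models, Fernández-Val and Lee (2013) and Pu, Su and Zhu (2026) corrected the leading bias when $n$ and $T$ are comparable. The closest methods are the orthogonal moments of Bonhomme, Jochmans and Weidner (2024) and Bonhomme, Jochmans, Newey and Weidner (2026). Orthogonality of order $q$ gives valid panel inference when $n=o(T^q)$.

The present work obtains robustness and efficiency together in model (1), uniformly over all $n$, when each region has a bounded number of neighbors. The key observation is that the robust score keeps mean zero when each regional equation is multiplied by its own constant. It therefore suffices to estimate each equation without bias up to an unknown scale, and this can be done exactly.

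Some ingredients are known. Quadratic moments with zero diagonal come from Lin and Lee (2010) and Kelejian and Prucha (2010). Dereziński and Mahoney (2019) removed inversion bias by determinant weights, and Bonhomme (2012) developed exact elimination of individual effects. Products of estimates from independent subsamples are used by Newey and Robins (2018) and Bonhomme et al. (2026). The contribution here is to remove the incidental parameter bias from a simultaneous spatial system, at any ratio of $n$ to $T$, without losing efficiency.

## 2. SAR models with specific coefficients and many regions

Let $P=\operatorname{diag}(\rho)$, $G=(g_{ij})=(I-WP)^{-1}$ and $N_i=\{j:w_{ij}>0\}$. For period $t$, Equation (1) reads

$$Y_t=WPY_t+X_t\beta+\epsilon_t=G(X_t\beta+\epsilon_t).$$

The parameter is scaled as $\theta=(\sqrt n\,\beta^\top,\rho^\top)^\top$. Vectors $\lambda\in\mathbb R^{K+n}$ are split accordingly into $\lambda_\beta$ and $\lambda_\rho$.

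### 2.1 Robust score and instruments

Put $\bar\sigma_i^2=T^{-1}\sum_t\mathbb E\epsilon_{it}^2$ and $\Omega=\operatorname{diag}(\bar\sigma_i^{-2})$. Write $F^\circ$ for the matrix $F$ with its diagonal set to zero. Define

$$Z_t=\big[n^{-1/2}X_t,\ W\operatorname{diag}(GX_t\beta)\big],\qquad 
Q(\lambda)=\big(\Omega W\operatorname{diag}(\lambda_\rho)G+G^\top\operatorname{diag}(\lambda_\rho)W^\top\Omega\big)^\circ,$$

and $\mathcal J_{IV}=T^{-1}\sum_t\mathbb E(Z_t^\top\Omega Z_t)$. The score $s_t$ and the symmetric information matrix $\mathcal J$ are given by

$$\lambda^\top s_t=\epsilon_t^\top\Omega Z_t\lambda+\tfrac12\epsilon_t^\top Q(\lambda)\epsilon_t,\qquad
\lambda^\top\mathcal J\lambda=\lambda^\top\mathcal J_{IV}\lambda+\tfrac12\operatorname{tr}\big[(Q(\lambda)\Omega^{-1})^2\big].\tag{2}$$

For each region $j$, choose sets of regions with $j\in\mathcal C_j\subset\mathcal R_j$, and $n\times q$ instrument matrices $H_{jt}$. Each $H_{jt}$ is a function of $(x_{it})_{i\in\mathcal R_j}$, vanishes outside the rows $\mathcal R_j$, and satisfies $H_{jt}^\top W_{\cdot k}=0$ for $k\notin\mathcal C_j$. Then

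$$h_{jt}=A_{jt}\beta+\Gamma_{jt}\rho_{\mathcal C_j}+U_{jt},\tag{3}$$

where $h_{jt}=H_{jt}^\top Y_t$, $A_{jt}=H_{jt}^\top X_t$, $U_{jt}=H_{jt}^\top\epsilon_t$, and $\Gamma_{jt}$ has columns $y_{kt}H_{jt}^\top W_{\cdot k}$, $k\in\mathcal C_j$. Put $A_j=T^{-1}\sum_t\mathbb EA_{jt}$ and $\Gamma_j=T^{-1}\sum_t\mathbb E\Gamma_{jt}$.

A superscript $+$ denotes the Moore–Penrose inverse. The average of a sequence $\xi_t$ over a set of periods $B$ is written $\xi[B]$.

### 2.2 Estimation method

Fix an integer $\kappa\ge1$ and put $\ell=\log T$. Give each region a color $\chi(j)$ so that the members of each $N_i$ have different colors. If each row and column of $W$ has at most $M$ nonzero entries, the greedy coloring uses at most $M^2$ colors.

Draw disjoint blocks of periods uniformly at random, independently of the data. There are four blocks $B_1,\dots,B_4$, and a block $B(r,\chi,l)$ for each *copy* $r=0,\dots,\kappa+3$, each color $\chi$, and each $l=0,\dots,\max_j|\mathcal C_j|$. If there are $b_0$ blocks, each has size $m=\lfloor T/(b_0\ell)\rfloor$. The remaining periods form the main sample $\mathcal T$, so $|\mathcal T|/T\to1$.

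The estimator is computed as follows.

1. **Determinants.** Let $\Lambda_j^r=\Gamma_j[B(r,\chi(j),0)]^+$, replaced by zero if its norm exceeds $\ell$. For $l=1,\dots,|\mathcal C_j|$, let row $l$ of $(\phi_j^r,\Xi_j^r,\Phi_j^r)$ be row $l$ of $\Lambda_j^r(h_j[B],A_j[B],\Gamma_j[B])$ with $B=B(r,\chi(j),l)$. Set
$$c_j^r=\det\Phi_j^r,\qquad V_j^r(b)=\operatorname{adj}(\Phi_j^r)(\phi_j^r-\Xi_j^rb).$$
Let $v_j^r(b)$ be the coordinate of $V_j^r(b)$ that corresponds to region $j$.

2. **Preliminary slopes.** Let $\tilde\beta$ solve the linear system $\Psi(b)=0$, where
$$\Psi(b)=\frac1n\sum_jA_j[B_1]^\top\Big\{c_j^0\big(h_j[B_2]-A_j[B_2]b\big)-\Gamma_j[B_2]V_j^0(b)\Big\}.$$
Take $\tilde\beta=0$ if the system is singular. Write $v_j^r=v_j^r(\tilde\beta)$.

3. **Weights.** Let $\tilde\rho_j$ be $v_j^0$ truncated to $[-1+1/\ell,1-1/\ell]$. Let $\tilde\sigma_i^2$ be the mean over $B_3$ of the squared residuals of region $i$ at $(\tilde\beta,\tilde\rho)$, truncated to $[1/\ell,\ell]$. Substituting these estimates gives $\tilde G,\tilde\Omega,\tilde Z_t,\tilde Q$. Define $\tilde{\mathcal J}$ as in (2), with $m^{-1}\sum_{t\in B_4}\tilde Z_t^\top\tilde\Omega\tilde Z_t$ in place of $\mathcal J_{IV}$.

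4. **Residuals without denominators.** For $r=1,2$ and $t\in\mathcal T$, put $c_N^r=\prod_{j\in N}c_j^r$ and
$$e_{it}^r=c_{N_i}^r(y_{it}-x_{it}^\top\tilde\beta)-\sum_{j\in N_i}w_{ij}\,c_{N_i\setminus\{j\}}^r\,v_j^r\,y_{jt}.$$
Define $\hat s_t$ by
$$\lambda^\top\hat s_t=\tfrac12(e_t^1+e_t^2)^\top\tilde\Omega\tilde Z_t\lambda+\tfrac12e_t^{1\top}\tilde Q(\lambda)e_t^2.$$

5. **Scoring step.** Put
$$\rho_j^\dagger=\sum_{r=3}^{\kappa+3}v_j^r\prod_{k=3}^{r-1}(1-c_j^k),\qquad \check\rho_j=\frac12\sum_{r=1}^2\big\{v_j^r+(1-c_j^r)\rho_j^\dagger\big\},$$
and
$$\hat\theta=\begin{pmatrix}\sqrt n\,\hat\beta\\ \hat\rho\end{pmatrix}=\begin{pmatrix}\sqrt n\,\tilde\beta\\ \check\rho\end{pmatrix}+(\tilde{\mathcal J}+T^{-1/4}I)^{-1}\hat s[\mathcal T].\tag{4}$$

The ratio $v_j^r/c_j^r$ is an instrumental variable estimator of $\rho_j$. Step 4 inserts these ratios into equation $i$ and clears the denominators. The coloring makes the resulting factors conditionally independent.

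### 2.3 Asymptotic properties

**Theorem 1.** Fix $M\ge2$ and $\kappa$. Suppose that model (1) holds, together with the following assumptions:

1. $W$ is nonnegative, $W\mathbf 1=\mathbf 1$, and each row and column has at most $M$ nonzero entries. The column sums of $W^k$ are at most $Mk^M$ for all $k\ge1$. Also $|\rho_j|\le1-1/M$, $\|\beta\|\le M$ and $K\le M$.
2. The pairs $(x_{it},\epsilon_{it})$ are independent over $i$ and $t$, with $\mathbb E(\epsilon_{it}\mid x_{it})=0$, $\mathbb E(\epsilon_{it}^2\mid x_{it})\ge1/M$, $\mathbb E(\epsilon_{it}^4\mid x_{it})\le M$ and $\mathbb E\|x_{it}\|^4\le M$. The regressors may be nonrandom.
3. The numbers $q$, $|\mathcal R_j|$ and $\mathbb E\|H_{jt}\|^4$ are at most $M$, and each region belongs to at most $M$ of the sets $\mathcal R_j$.
4. $\Gamma_j^\top\Gamma_j\succeq I/M$ for all $j$, and $S:=n^{-1}\sum_jA_j^\top(I-\Gamma_j\Gamma_j^+)A_j\succeq I/M$.

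Let $a\in\mathbb R^{K+n}$ be a unit vector such that $a_\rho$ has at most $T^\kappa$ nonzero entries. Put

$$\nu^2=\frac1T\sum_{t=1}^T\mathbb E(a^\top\mathcal J^{-1}s_t)^2,\qquad
\hat\nu^2=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\big\{a^\top(\tilde{\mathcal J}+T^{-1/4}I)^{-1}\hat s_t\big\}^2.$$

Then $C^{-1}\le\nu\le C$ for a constant $C=C(M,\kappa)$. As $T\to\infty$, **uniformly over all $n$**, all such models and all such $a$:

1. $\sqrt T\,a^\top(\hat\theta-\theta)=\sqrt T\,a^\top\mathcal J^{-1}s[\mathcal T]+O_p(T^{-1/4}\log^CT)$;
2. $\sqrt T\,a^\top(\hat\theta-\theta)/\nu\xrightarrow{d}N(0,1)$;
3. $\hat\nu/\nu\xrightarrow{p}1$.

*Proof.* See Appendix D. ∎

Taking $a_\rho=0$ gives a centered normal limit for $\sqrt{nT}(\hat\beta-\beta)$, however slowly $T$ grows relative to $n$. The limit holds jointly with $\sqrt T(\hat\rho_j-\rho_j)$ for any fixed number of regions. If $n\le T^\kappa$, all contrasts are covered.

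For fixed $n$, the restrictions on neighbors and column sums are automatic. One can take $\mathcal C_j=\mathcal R_j=\{1,\dots,n\}$ and the same instruments for every $j$. Assumption 4 is then the usual rank condition of two-stage least squares. Thus Theorem 1 includes the setting of Theorem 2 of Cruz et al. (2025), with bounded regressors and instruments and variances bounded away from zero. It needs four moments in place of $4+\eta$.

The next result concerns efficiency.

**Corollary 1.** Let the assumptions of Theorem 1 hold, with $\mathbb E(\epsilon_{it}^2\mid x_{it})=\sigma_i^2$.

1. $\nu^2=a^\top\mathcal J^{-1}a\le a^\top\mathcal J_{IV}^{-1}a$. The inequality is strict unless $Q(\mathcal J_{IV}^{-1}a)=0$.
2. Suppose also that the innovations are normal and independent of the regressors. Take any sequence of models and contrasts, with arbitrary $n=n(T)$, along which $\nu\to\nu_0$. There are normal models with parameters $(\theta_h,\sigma_h)$ at distance $O(|h|T^{-1/2})$ from $(\theta,\sigma)$ such that every estimator $\hat\psi$ satisfies
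$$\lim_{h_0\to\infty}\liminf_{T\to\infty}\sup_{|h|\le h_0}\mathbb E_h\,\mathcal L\big(\sqrt T|\hat\psi-a^\top\theta_h|\big)\ge\mathbb E\,\mathcal L\big(|N(0,\nu_0^2)|\big)$$
for every bounded, continuous, nondecreasing loss $\mathcal L$. Equality holds for $\hat\psi=a^\top\hat\theta$.

*Proof.* The linear and quadratic terms of the score are uncorrelated. Their variances, averaged over $t$, are the two terms of $\lambda^\top\mathcal J\lambda$ in (2). Hence $\nu^2=a^\top\mathcal J^{-1}a$. Since $\mathcal J\succeq\mathcal J_{IV}$, the inequality follows, with equality exactly when $(\mathcal J-\mathcal J_{IV})\mathcal J_{IV}^{-1}a=0$. This proves part 1.

For part 2, put $\lambda=\mathcal J^{-1}a$ and

$$F=\Omega^{1/2}W\operatorname{diag}(\lambda_\rho)G\Omega^{-1/2},\qquad F_d=F-F^\circ.$$

Then $\|F\|_F\le C$ by Appendix A. With $u=h/\sqrt T$, take $\theta_h=\theta+u\lambda$ and $\sigma_{h,i}=\sigma_i/(1+uF_{ii})$. Write

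$$z_t=\Omega^{1/2}\epsilon_t,\qquad F_u=F^\circ+uF_dF,\qquad b_t=(I+uF_d)\Omega^{1/2}Z_t\lambda.$$

The standardized residual at $h$ is $z_t-u(F_uz_t+b_t)$, and the ratio of Jacobians is $\det(I-uF_u)$. The log-likelihood ratio of period $t$ is therefore

$$u\big(z_t^\top b_t+z_t^\top F_uz_t-\operatorname{tr}F_u\big)-\tfrac{u^2}2\big(\|F_uz_t+b_t\|^2+\operatorname{tr}F_u^2\big)+O(|u|^3).$$

The first bracket is centered and differs from $\lambda^\top s_t$ by $O(|u|)$ in $L^2$. The second has bounded variance and average expectation $\nu^2+O(|u|)$. For bounded sequences $h$, the sum over $t$ is thus

$$hT^{-1/2}\sum_t\lambda^\top s_t-\tfrac12h^2\nu_0^2+o_p(1),$$

and $T^{-1/2}\sum_t\lambda^\top s_t\to N(0,\nu_0^2)$ by Lemma 1 and Lyapunov's theorem.

In a locally asymptotically normal family with information $\nu_0^2$, the local minimax risk for $h$ is at least that of a $N(0,\nu_0^{-2})$ error (Hájek, 1972). Since $\sqrt T a^\top(\theta_h-\theta)=h\nu^2$, the bound follows. Conclusion 1 of Theorem 1 and Le Cam's third lemma give $\sqrt Ta^\top(\hat\theta-\theta_h)\to N(0,\nu_0^2)$ under every bounded sequence $h$. This gives equality. ∎

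For fixed $n$, $\mathcal J_{IV}^{-1}$ is the variance obtained with optimal linear instruments, so part 1 improves on two-stage least squares without assuming normality. The bound in part 2 is for unknown regional variances. A likelihood that imposes equal variances uses additional information.

## 3. Examples

### 3.1 Contiguity weights and random regressors

Let $W$ be a row-standardized symmetric contiguity matrix with zero diagonal and degrees $1\le d_i\le d$. The identity $\sum_id_i(W^k)_{ij}=d_j$ bounds the column sums of $W^k$ by $d$.

Let $x_{it}=(1,\dot x_{it}^\top)^\top$ satisfy Assumption 2, with a distribution that does not depend on $t$. Suppose that the eigenvalues of $\operatorname{Var}(\dot x_{it})$ and the norm of the corresponding slope $\dot\beta$ are bounded away from zero. This is the design simulated by Cruz et al. (2025).

For each $j$, pick a neighbor $i$ and take $\mathcal C_j=N_i$ and $\mathcal R_j=N_i\cup\{i\}$. Let the only nonzero row of $H_{jt}$ be row $i$, containing $1$ and the $\dot x_{kt}$, $k\in\mathcal R_j$.

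Up to a constant, $\|A_jb+\Gamma_jv\|$ bounds the coefficients of the linear projection of $x_{it}^\top b+\sum_{k\in N_i}w_{ik}v_ky_{kt}$ on these instruments. For $l\in N_i$, the coefficient of $\dot x_{lt}$ is $\dot\beta\sum_kw_{ik}v_kg_{kl}$. The inverse of $(g_{kl})_{k,l\in N_i}$ is a Schur complement of the uniformly diagonally dominant matrix $I-WP$, so it is bounded. These coefficients therefore bound $\|v\|$, and the remaining ones then bound $\|b\|$.

Hence Assumptions 3 and 4 hold with a constant that does not depend on $n$ or $T$. The argument also applies without an intercept.

### 3.2 Bias of two-stage least squares

Divide the regions into pairs $\{i,i'\}$ with $w_{ii'}=w_{i'i}=1$. Let $T$ be even, $K=1$, $\beta=1$, $\rho_j=\rho\ne0$ and $\epsilon_{it}\sim N(0,1)$. The two regressors of a pair are $1$ and $(-1)^t$. Equation $i$ has its own instruments $(x_{it},x_{i't})$. Then $(A_{i'},\Gamma_{i'})$ is triangular with nonzero diagonal, so Theorem 1 applies.

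**Proposition 1.** If $T\to\infty$ and $n/T\to\infty$, two-stage least squares with these instruments satisfies $T(\hat\beta_{2SLS}-1)\xrightarrow{p}-\rho^2$. In particular, $\sqrt{nT}\,|\hat\beta_{2SLS}-1|$ diverges.

*Proof.* Put

$$u_i=\frac1T\sum_t\binom{x_{it}}{x_{i't}}\epsilon_{it},\qquad p_i=\frac{1-\rho^2}T\sum_t\binom{x_{it}}{x_{i't}}y_{i't},\qquad p_0=\binom\rho1.$$

Then $p_i\sim N(p_0,(1+\rho^2)I/T)$ and $\mathbb E(u_i\mid p_i)=\rho(p_i-p_0)/(1+\rho^2)$. With $P_i^\perp=I-p_ip_i^\top/\|p_i\|^2$,

$$\hat\beta_{2SLS}-1=\frac{n^{-1}\sum_i(P_i^\perp u_i)_1}{n^{-1}\sum_i(P_i^\perp)_{11}}.$$

The denominator tends to $1/(1+\rho^2)$. Let $\varphi$ be the angle between $p_i$ and $p_0$. Reflection symmetry gives $\mathbb EP_i^\perp p_0=p_0\,\mathbb E\sin^2\varphi$. The numerator therefore has mean $-\rho^2\mathbb E\sin^2\varphi/(1+\rho^2)$, and its variance is $O(1/(nT))$.

Finally, $T\sin^2\varphi\to\chi_1^2$ in distribution and $|\sin\varphi|\le\|p_i-p_0\|/\|p_0\|$. Uniform integrability gives $T\,\mathbb E\sin^2\varphi\to1$. ∎

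### 3.3 The average spatial coefficient

**Proposition 2.** There is an $M$ with the following property. For each $T$ there are $\gamma_T>0$ and $n_T$ such that, for every even $n\ge n_T$ and every possibly randomized estimator $\hat\psi$, some model satisfying Assumptions 1–4 has

$$\Pr\Big(\Big|\hat\psi-\frac1n\sum_j\rho_j\Big|\ge\gamma_T\Big)\ge\frac13.$$

*Proof.* Use paired regions with $K=1$ and $\beta=1$. Within a pair, let $x_{1t},x_{2t},\epsilon_{2t}$ be independent fair signs. Let $\rho_1=1/2$, $\rho_2=2-2/\alpha$ and $\epsilon_{1t}=e_t/\alpha$, where $e_t$ has a fixed absolute value and an independent fair sign. The parameters $\alpha\in(0.9,1.1)$ and $|e_t|\in(1,2)$ may differ between pairs. By Section 3.1, the assumptions hold with an absolute constant $M$.

The model gives

$$y_{2t}-\tfrac12y_{1t}=x_{2t}+\epsilon_{2t},\qquad 2y_{2t}=\alpha z_t+e_t,$$

where $z_t=x_{1t}+2(x_{2t}+\epsilon_{2t})\in\mathcal Z=\{\pm1,\pm3,\pm5\}$. So the parameters affect the data only through the law of $\alpha z+e$ given $z\in\mathcal Z^T$.

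The next construction is the classical one for functions that are invisible in finitely many projections (see Smith, Solmon and Wagner, 1977). Let $f(\alpha,e)\ge0$ be smooth, nonzero, even in each $e_t$, and compactly supported in the range above. Put

$$g=\prod_{z\in\mathcal Z^T}(\partial_\alpha-z^\top\nabla_e)f.$$

Since $\mathcal Z=-\mathcal Z$, the function $g$ is even in each $e_t$. For all $z\in\mathcal Z^T$ and all $y$,

$$\int g(\alpha,y-\alpha z)\,d\alpha=0,$$

because the integrand is a derivative in $\alpha$. In particular $\int g=0$. With $N=6^T$, integration by parts gives

$$\int(2-2/\alpha)\,g=-2\,N!\int\alpha^{-N-1}f\ne0.$$

Normalize the positive and negative parts of $g$ to probability densities. By evenness, each is the law of $(\alpha,e)$ under a prior on $(\alpha,|e_1|,\dots,|e_T|)$. The two priors give the same law to the data of a pair, but different means to $(\rho_1+\rho_2)/2$. Call the distance between these means $4\gamma_T$.

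Draw the parameters independently over pairs. Under each prior, $n^{-1}\sum_j\rho_j$ is within $\gamma_T$ of its mean with probability tending to one as $n\to\infty$. The estimator has the same law under both priors. Under one of them it is therefore at least $2\gamma_T$ from the corresponding mean with probability at least $1/2$. The result follows. ∎

If $n$ grows fast enough with $T$, no estimator of the average coefficient converges uniformly at rate $\sqrt{nT}$. Theorem 1 therefore cannot hold for all unit vectors $a$, whatever the estimator.

## 4. Conclusions

The $n$ specific coefficients of model (1) impose no limit on the number of regions for inference on the slopes or on individual coefficients. Estimator (4) is valid under heteroskedasticity over regions and periods, and it is efficient in the normal model with regional variances. The average coefficient does require a growth condition, although the bound $T^\kappa$ is not claimed to be sharp.

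The results are asymptotic. The number of blocks can be large, and performance in short panels has not been examined. The proofs use bounded neighborhoods and independence over time, so dense weights and lagged responses are left for future work.

## Appendix A. Properties of the score

It suffices to argue along an arbitrary sequence of models and contrasts indexed by $T$, with $T$ large. Constants $C$ depend only on $M$ and $\kappa$. Write $x\lesssim y$ if $x\le C\ell^Cy$, and $\xi=O_*(b)$ if $\Pr(\|\xi\|>\ell^Cb)\to0$ for some $C$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

By Assumption 1, $W$ and $|G|\le(I-(1-1/M)W)^{-1}$ have row and column sums at most $C$. Both $|G|$ and $|\tilde G|$ are bounded entrywise by $\bar G=(I-(1-1/\ell)W)^{-1}$, whose row and column sums are $\lesssim1$. The corresponding spectral norms obey the same bounds, and $\mathbb Ey_{jt}^4\le C$.

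For a vector $g$ that depends on period $t$, put $[\![g]\!]^2=\sum_i\|g_i\|_{L^4}^2$. Here the norm integrates over the data of that period, with everything else held fixed.

Burkholder's inequality gives $\|\sum_id_i\|_{L^4}^2\le C\sum_i\|d_i\|_{L^4}^2$ for martingale differences $d_i$. Applying it once to linear forms and twice to quadratic forms gives, for nonrandom $F$,

$$[\![F\epsilon_t]\!]+\|\epsilon_t^\top F^\circ\epsilon_t\|_{L^4}\le C\|F\|_F.\tag{A.1}$$

Let $D_t=[n^{-1/2}X_t,\ W\operatorname{diag}(Y_t)]$. The Minkowski and Cauchy–Schwarz inequalities give

$$\begin{gathered}\|(Z_t\lambda)_i\|_{L^4}\le C\big(n^{-1/2}\|\lambda_\beta\|+(W|\lambda_\rho|)_i\big),\\
[\![Z_t\lambda]\!]+\|Q(\lambda)\|_F\le C\|\lambda\|,\qquad \|Z_t^\top g\|_{L^2}+\|D_t^\top g\|_{L^2}\le C[\![g]\!].\end{gathered}\tag{A.2}$$

Finally, let $\xi_1,\dots,\xi_T$ be independent vectors that are independent of the choice of blocks. If $B$ is a block or $\mathcal T$, the variance formula for sampling without replacement gives

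$$\mathbb E\Big\|\xi[B]-\frac1T\sum_t\mathbb E\xi_t\Big\|^2\le\frac2{|B|}\max_t\mathbb E\|\xi_t\|^2.\tag{A.3}$$

**Lemma 1.** The eigenvalues of $\mathcal J$ and $\mathcal J_{IV}$, and the number $\nu$, lie in $[C^{-1},C]$. Also $\mathbb Es_t=0$, $\mathbb E(\lambda^\top s_t)^4\le C\|\lambda\|^4$, and

$$\mathcal J\lambda=\mathcal J_{IV}\lambda+\begin{pmatrix}0\\ \operatorname{dg}(G\Omega^{-1}Q(\lambda)W)\end{pmatrix}=\frac1T\sum_t\mathbb E\big[D_t^\top(\Omega Z_t\lambda+Q(\lambda)\epsilon_t)\big],\tag{A.4}$$

where $\operatorname{dg}$ denotes the vector of diagonal entries.

*Proof.* Given $X_t$, the innovations are independent and centered. This gives $\mathbb Es_t=0$. The upper bounds follow from (A.1), (A.2) and the conditional form of Burkholder's inequality.

For the lower bounds, put

$$b_j=\frac1T\sum_t\mathbb E(H_{jt}^\top Z_t\lambda)=n^{-1/2}A_j\lambda_\beta+\Gamma_j(\lambda_\rho)_{\mathcal C_j}.$$

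Assumption 3 gives $\sum_j\|b_j\|^2\le CT^{-1}\sum_t\mathbb E\|Z_t\lambda\|^2$. Projecting $b_j$ off the range of $\Gamma_j$ gives $\|\lambda_\beta\|^2\le M\sum_j\|b_j\|^2$. It follows that

$$\|\lambda_\rho\|^2\le M\sum_j\|\Gamma_j(\lambda_\rho)_{\mathcal C_j}\|^2\le C\sum_j\|b_j\|^2.$$

Hence $\mathcal J\succeq\mathcal J_{IV}\succeq I/C$. The two terms of the score are uncorrelated and the conditional variances are at least $1/M$, so $\nu\ge1/C$.

The matrix $\Omega^{-1}Q(\lambda)\Omega^{-1}$ is symmetric with zero diagonal. Therefore, for any $\Delta\in\mathbb R^{K+n}$,

$$\tfrac12\operatorname{tr}\big[\Omega^{-1}Q(\lambda)\Omega^{-1}Q(\Delta)\big]=\operatorname{tr}\big[Q(\lambda)W\operatorname{diag}(\Delta_\rho)G\Omega^{-1}\big].$$

This gives the first equality of (A.4). The second follows from $D_t\Delta=Z_t\Delta+W\operatorname{diag}(\Delta_\rho)G\epsilon_t$ and $T^{-1}\sum_t\mathbb E\epsilon_t\epsilon_t^\top=\Omega^{-1}$. ∎

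## Appendix B. Determinants and preliminary estimators

Let $\pi$ denote the choice of blocks. Let $\mathcal G$ be generated by $\pi$ and the data of all blocks $B(r,\chi,0)$. Put $\Theta_j^r=\operatorname{adj}(\Phi_j^r)\Xi_j^r$ and

$$\tau_j=T^{-1/2}+\max_B\big\|\mathbb E\{(A_j[B],\Gamma_j[B])\mid\pi\}-(A_j,\Gamma_j)\big\|.$$

The mean of $m$ draws without replacement from numbers in $[-b,b]$ deviates from its expectation by more than $x$ with probability at most $2e^{-mx^2/(2b^2)}$ (Hoeffding, 1963). Hence $\mathbb E\tau_j^k\lesssim T^{-k/2}$ for $k\le\kappa+2$.

**Lemma 2.** For every copy $r$ and all nonrandom vectors $\alpha_j$,

$$\mathbb E\big\{(c_j^r)^2+\|\Theta_j^r\|^2\mid\mathcal G\big\}\lesssim1,\qquad 
\mathbb E\big\{(c_j^r-1)^2+\|\Theta_j^r-\Gamma_j^+A_j\|^2\mid\pi\big\}\lesssim\tau_j^2,\tag{B.1}$$

$$\mathbb E\Big\{\Big(\sum_j\alpha_j^\top\big(V_j^r(\beta)-c_j^r\rho_{\mathcal C_j}\big)\Big)^2\,\Big|\,\mathcal G\Big\}\lesssim\frac1T\sum_j\|\alpha_j\|^2.\tag{B.2}$$

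*Proof.* Given $\mathcal G$, the rows of $(\Xi_j^r,\Phi_j^r)$ are independent with $L^2$ norms $\lesssim1$. By Cramer's rule, $c_j^r$ and each entry of $\Theta_j^r$ are determinants of bounded order, linear in each of these rows. This gives the first bound.

Let $d_j=\|\Gamma_j[B(r,\chi(j),0)]-\Gamma_j\|$, so that $\mathbb E(d_j^2\mid\pi)\lesssim\tau_j^2$. Then $\|\Lambda_j^r-\Gamma_j^+\|\lesssim d_j$. Indeed, the pseudoinverse is Lipschitz for $d_j\le1/(2\sqrt M)$, and otherwise both matrices have norm at most $\ell$.

Given $\mathcal G$, each row of $(\Xi_j^r,\Phi_j^r)$ is thus at $L^2$ distance $\lesssim\tau_j+d_j$ from the corresponding row of $(\Gamma_j^+A_j,I)$. Replacing the rows one at a time proves the second bound.

Given $\pi$, the vectors $U_j[B]$ are centered with second moments at most $C/m$. Two of them are independent unless their sets $\mathcal R_j$ meet, and each set meets at most $M^2$ of the sets. Thus

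$$\mathbb E\Big\{\Big(\sum_j\alpha_j^\top U_j[B]\Big)^2\,\Big|\,\pi\Big\}\lesssim\frac1T\sum_j\|\alpha_j\|^2.\tag{B.3}$$

By (3),

$$V_j^r(\beta)-c_j^r\rho_{\mathcal C_j}=\sum_l\operatorname{adj}(\Phi_j^r)_{\cdot l}\,\big(\Lambda_j^rU_j[B(r,\chi(j),l)]\big)_l.$$

Column $l$ of the adjugate does not involve row $l$. For each color $\chi$ and index $l$, condition on all blocks except $B(r,\chi,l)$ and apply (B.3). The cofactors have conditional second moments $\lesssim1$, and the number of pairs $(\chi,l)$ is bounded. This proves (B.2). ∎

Let $\mathcal F$ be generated by $\mathcal G$ and the data of copy $0$ and of $B_1,\dots,B_4$. Write $\mathbb E_0=\mathbb E(\cdot\mid\mathcal F)$. Given $\mathcal F$, the remaining periods are independent and keep their original laws. Put

$$\delta_j=T^{-1/2}+|\tilde\rho_j-\rho_j|+|\tilde\sigma_j^2-\bar\sigma_j^2|+\sum_{r=1}^2\{\mathbb E_0(c_j^r-1)^2\}^{1/2}.$$

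Then $\delta_j\lesssim1$, and $\delta_j$ does not depend on the data in $B_4$.

**Lemma 3.** For some $C$, the event $\mathcal E=\{\sqrt{nT}\|\tilde\beta-\beta\|\le\ell^C\}$ has probability tending to one, and $\mathbb E(1_{\mathcal E}\delta_j^2)\lesssim1/T$ for every $j$.

*Proof.* By (3),

$$\Psi(\beta)=\frac1n\sum_jA_j[B_1]^\top\Big\{c_j^0U_j[B_2]-\Gamma_j[B_2]\big(V_j^0(\beta)-c_j^0\rho_{\mathcal C_j}\big)\Big\}.$$

The blocks $B_1$, $B_2$ and those of copy $0$ are independent given $\pi$. Equations (B.1)–(B.3) therefore give $\mathbb E\|\Psi(\beta)\|^2\lesssim1/(nT)$.

The derivative of the affine map $-\Psi$ is

$$\frac1n\sum_jA_j[B_1]^\top\big(c_j^0A_j[B_2]-\Gamma_j[B_2]\Theta_j^0\big).$$

By (B.1), its expected distance from $S$ is $\lesssim T^{-1/2}$. Assumption 4 gives the first claim.

Next,

$$v_j^0-\rho_j=\{v_j^0(\beta)-c_j^0\rho_j\}+(c_j^0-1)\rho_j-\{\Theta_j^0(\tilde\beta-\beta)\}_j.$$

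Lemma 2 bounds its second moment on $\mathcal E$ by a quantity $\lesssim1/T$. Truncation does not increase the error.

On $\mathcal E$, a residual of region $i$ in $B_3$ differs from $\epsilon_{it}$ by a variable with conditional $L^4$ norm at most

$$C\Big(\|\tilde\beta-\beta\|+\sum_{j\in N_i}|\tilde\rho_j-\rho_j|\Big).$$

This quantity is bounded, so up to a constant it also bounds the $L^2$ distance between the squared residual and $\epsilon_{it}^2$. Equation (A.3), applied to $\epsilon_{it}^2$, then handles $\tilde\sigma_i^2$. The last term of $\delta_j$ is covered by (B.1). ∎

For $r\ge1$, define

$$\eta_j^r=v_j^r-c_j^r\rho_j,\qquad \Delta^r=\big(\sqrt n(\tilde\beta-\beta)^\top,\eta^{r\top}\big)^\top,\qquad \Pi^r=\operatorname{diag}(c_{N_i}^r).$$

The residuals of Step 4 are $e_t^r=\Pi^r\epsilon_t-u_t^r$, where

$$u_{it}^r=c_{N_i}^rx_{it}^\top(\tilde\beta-\beta)+\sum_{j\in N_i}w_{ij}c_{N_i\setminus\{j\}}^r\eta_j^ry_{jt}.$$

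The determinants $c_j^r$, $j\in N_i$, have different colors and are independent given $\mathcal F$. Telescoping gives, for $r=1,2$ and $N\subset N_i$,

$$\mathbb E_0(c_N^r)^2\lesssim1,\qquad \mathbb E_0(c_N^r-1)^2\lesssim\sum_{j\in N_i}\delta_j^2.\tag{B.4}$$

**Lemma 4.** On $\mathcal E$, for $r\ge1$ and nonrandom $\alpha$,

$$\mathbb E_0(\alpha^\top\Delta^r)^2\lesssim\|\alpha\|^2/T.\tag{B.5}$$

Let $r\in\{1,2\}$, $t\in\mathcal T$ and $z_{it}^2=\|x_{it}\|^2+\sum_{j\in N_i}y_{jt}^2$. If $g$ depends only on $\mathcal F$, period $t$ and copy $3-r$, then on $\mathcal E$

$$\mathbb E_0(g^\top u_t^r)^2\lesssim\frac1T\sum_i\mathbb E_0(z_{it}^2g_i^2),\tag{B.6}$$

$$\mathbb E_0\{g^\top(u_t^r-D_t\Delta^r)\}^2\lesssim\frac1T\sum_i\mathbb E_0(z_{it}^2g_i^2)\sum_{j\in N_i}\delta_j^2.\tag{B.7}$$

*Proof.* Write $\eta_j^r=\{v_j^r(\beta)-c_j^r\rho_j\}-\{\Theta_j^r(\tilde\beta-\beta)\}_j$. Equation (B.2) handles the first term. For the second, Cauchy–Schwarz gives

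$$\Big(\sum_j\alpha_j\{\Theta_j^r(\tilde\beta-\beta)\}_j\Big)^2\le n\|\tilde\beta-\beta\|^2\sum_j\alpha_j^2\|\Theta_j^r\|^2.$$

On $\mathcal E$, $n\|\tilde\beta-\beta\|^2\lesssim1/T$. This proves (B.5).

The square of the slope term of $g^\top u_t^r$ is at most $n\|\tilde\beta-\beta\|^2\sum_i(c_{N_i}^r)^2z_{it}^2g_i^2$, and (B.4) applies. Split the other terms according to the color of $j$. The part with color $\chi$ is $\sum_{\chi(j)=\chi}\alpha_j\eta_j^r$, where

$$\alpha_j=\sum_{i:\,j\in N_i}w_{ij}\,c_{N_i\setminus\{j\}}^r\,y_{jt}g_i.$$

Given $\mathcal F$, these $\eta_j^r$ depend only on the blocks $B(r,\chi,l)$, $l\ge1$. None of these $\alpha_j$ depends on those blocks. So (B.5) applies conditionally on the $\alpha_j$. Each $\alpha_j$ has at most $M$ terms, and (B.4) gives (B.6).

For (B.7), repeat the argument with every $c_N^r$ replaced by $c_N^r-1$. ∎

## Appendix C. Estimation of the information matrix

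When $n$ is very large, some $\delta_j$ need not be small, so only weighted averages are used. Let $\mathfrak s$ denote any variable $\sum_j\alpha_j\delta_j^2$ with nonrandom $\alpha_j\ge0$ and $\sum_j\alpha_j\lesssim1$. The weights may change between formulas but never depend on $t$. By Lemma 3, $\mathfrak s=O_*(1/T)$.

On $\mathcal E$, and for $t\in B_4\cup\mathcal T$, the bounds (A.2) hold for $\tilde Z_t$ and $\tilde Q$ with $\lesssim$ in place of $\le$.

**Lemma 5.** Let $\lambda$ be nonrandom with $\|\lambda\|\le C$. On $\mathcal E$, for $t\in B_4\cup\mathcal T$,

$$[\![(\tilde\Omega\tilde Z_t-\Omega Z_t)\lambda]\!]^2+\|\tilde Q(\lambda)-Q(\lambda)\|_F^2\lesssim\mathfrak s.\tag{C.1}$$

Moreover, $(\tilde{\mathcal J}-\mathcal J)\lambda=O_*(T^{-1/2})$ and

$$(\tilde{\mathcal J}+T^{-1/4}I)^{-1}a-\mathcal J^{-1}a=O_*(T^{-1/4}).\tag{C.2}$$

*Proof.* Put $\gamma=\delta+\bar GW\delta$, $\mu_t=GX_t\beta$ and $\tilde\mu_t=\tilde GX_t\tilde\beta$. The identity $\tilde G-G=\tilde GW(\tilde P-P)G$ gives

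$$\sum_k|\tilde g_{jk}-g_{jk}|+\|\tilde\mu_{jt}-\mu_{jt}\|_{L^4}\lesssim\gamma_j.$$

The row sums of $\bar GW$ equal $\ell$. By Cauchy–Schwarz, $\sum_j\alpha_j\gamma_j^2\lesssim\mathfrak s$ for all weights as above.

Write $F=W\operatorname{diag}(\lambda_\rho)$. Then

$$(\tilde\Omega\tilde Z_t-\Omega Z_t)\lambda=\tilde\Omega F(\tilde\mu_t-\mu_t)+(\tilde\Omega-\Omega)Z_t\lambda,$$

$$\tilde\Omega F\tilde G-\Omega FG=\tilde\Omega F(\tilde G-G)+(\tilde\Omega-\Omega)FG.$$

In both lines the first term has squared norm $\lesssim\sum_j\lambda_{\rho,j}^2\gamma_j^2$. The second terms have squared norms $\lesssim\sum_i\delta_i^2\|(Z_t\lambda)_i\|_{L^4}^2$ and $\lesssim\sum_i\delta_i^2\|(FG)_{i\cdot}\|^2$, respectively. With (A.2), this proves (C.1).

Next,

$$(\tilde Z_t^\top\tilde\Omega\tilde Z_t-Z_t^\top\Omega Z_t)\lambda=\tilde Z_t^\top(\tilde\Omega\tilde Z_t-\Omega Z_t)\lambda+(\tilde Z_t-Z_t)^\top\Omega Z_t\lambda.$$

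Integrate over a period $t\in B_4$. The first term has second moment $\lesssim\mathfrak s$ by (A.2) and (C.1). The second has second moment

$$\lesssim\sum_j\gamma_j^2\|(W^\top\Omega Z_t\lambda)_j\|_{L^4}^2\lesssim\mathfrak s.$$

By (A.2) and (A.3), the average of $Z_t^\top\Omega Z_t\lambda$ over $B_4$ is $\mathcal J_{IV}\lambda+O_*(T^{-1/2})$.

The first equality of (A.4) is algebraic, so it also holds for $\tilde{\mathcal J}$. The remaining part of $(\tilde{\mathcal J}-\mathcal J)\lambda$ is thus

$$\operatorname{dg}\big\{\tilde G(\tilde\Omega^{-1}\tilde Q-\Omega^{-1}Q)W\big\}+\operatorname{dg}\big\{(\tilde G-G)\Omega^{-1}QW\big\},$$

with $Q$ and $\tilde Q$ evaluated at $\lambda$. Its squared norm is

$$\lesssim\|\tilde Q-Q\|_F^2+\sum_i\delta_i^2\|Q_{i\cdot}\|^2+\sum_j\gamma_j^2\|(\Omega^{-1}QW)_{\cdot j}\|^2\lesssim\mathfrak s.$$

Hence $(\tilde{\mathcal J}-\mathcal J)\lambda=O_*(T^{-1/2})$.

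Finally, the nonrandom vector $\lambda_1=(\mathcal J+T^{-1/4}I)^{-1}a$ is within $CT^{-1/4}$ of $\mathcal J^{-1}a$. Since $\tilde{\mathcal J}\succeq0$,

$$\|(\tilde{\mathcal J}+T^{-1/4}I)^{-1}a-\lambda_1\|\le T^{1/4}\|(\mathcal J-\tilde{\mathcal J})\lambda_1\|=O_*(T^{-1/4}).$$

This proves (C.2). ∎

## Appendix D. Proof of Theorem 1

The bounds on $\nu$ are in Lemma 1. Work on $\mathcal E$, and put

$$\lambda=\mathcal J^{-1}a,\qquad f_t=\Omega Z_t\lambda,\qquad Q=Q(\lambda),\qquad g_t=f_t+Q\epsilon_t,$$

$$\hat\lambda=(\tilde{\mathcal J}+T^{-1/4}I)^{-1}a,\qquad \hat f_t=\tilde\Omega\tilde Z_t\hat\lambda,\qquad \hat Q=\tilde Q(\hat\lambda),\qquad g_t^r=\hat f_t+\hat Q\Pi^{3-r}\epsilon_t.$$

A bar on $\Pi$, $\Delta$, $\eta$ or $c$ denotes the average over copies $1$ and $2$. Let $\varrho^2=\|\hat\lambda-\lambda\|^2+\mathfrak s+1/T$. This variable is $\mathcal F$-measurable, and $\varrho=O_*(T^{-1/4})$ by (C.2).

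By (A.2) and (C.1), $[\![\hat f_t-f_t]\!]+\|\hat Q-Q\|_F\lesssim\varrho$. Now write

$$\bar\Pi\hat f_t-f_t=\bar\Pi(\hat f_t-f_t)+(\bar\Pi-I)f_t,$$

and decompose the matrices below in the same way. Applying (B.4) entry by entry, with the independence of the two copies, gives

$$\mathbb E_0\Big\{[\![\bar\Pi\hat f_t-f_t]\!]^2+\|\Pi^1\hat Q\Pi^2-Q\|_F^2+\sum_{r=1}^2\|\hat Q\Pi^r-Q\|_F^2\Big\}\lesssim\varrho^2.\tag{D.1}$$

**Expansion of the score.** Substituting $e_t^r=\Pi^r\epsilon_t-u_t^r$ in Step 4 gives the identity

$$\hat\lambda^\top\hat s_t=\lambda^\top s_t-\bar\Delta^\top D_t^\top g_t+\xi_t+R_t,\tag{D.2}$$

where

$$\xi_t=\epsilon_t^\top(\bar\Pi\hat f_t-f_t)+\tfrac12\epsilon_t^\top(\Pi^1\hat Q\Pi^2-Q)\epsilon_t,$$

$$R_t=\tfrac12u_t^{1\top}\hat Qu_t^2-\tfrac12\sum_{r=1}^2\big\{(g_t^r-g_t)^\top u_t^r+g_t^\top(u_t^r-D_t\Delta^r)\big\}.$$

The matrix $\Pi^1\hat Q\Pi^2$ has zero diagonal. Given $\pi$ and the data of all blocks, the $\xi_t$, $t\in\mathcal T$, are therefore independent and exactly centered. By (A.1) and (D.1),

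$$\mathbb E_0\xi_t^2\lesssim\varrho^2,\qquad \mathbb E_0\,\xi[\mathcal T]^2\lesssim\varrho^2/T.\tag{D.3}$$

Consider the three kinds of terms in $R_t$. Applying (B.6) first to copy $1$ and then to copy $2$ gives

$$\mathbb E_0(u_t^{1\top}\hat Qu_t^2)^2\lesssim\frac1{T^2}\sum_{i,k}\hat Q_{ik}^2\,\mathbb E(z_{it}^2z_{kt}^2)\lesssim\frac{1+\varrho^2}{T^2}.$$

By (B.6), (A.1) and (D.1),

$$\mathbb E_0\{(g_t^r-g_t)^\top u_t^r\}^2\lesssim T^{-1}\mathbb E_0[\![g_t^r-g_t]\!]^2\lesssim\varrho^2/T.$$

By (B.7), (A.1) and (A.2), the last term has conditional second moment $\lesssim\mathfrak s/T$. Altogether,

$$\mathbb E_0R_t^2\lesssim\varrho^2/T.\tag{D.4}$$

Let $b=|\mathcal T|^{-1}\sum_{t\in\mathcal T}D_t^\top g_t-a$. Equations (A.2)–(A.4) give $\mathbb E\|b\|^2\lesssim1/T$. Given $\mathcal F$, $b$ is independent of $\bar\Delta$. So (B.5) gives $\bar\Delta^\top b=O_*(1/T)$. Averaging (D.2) and applying Chebyshev's inequality conditionally yields

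$$\hat\lambda^\top\hat s[\mathcal T]=\lambda^\top s[\mathcal T]-a^\top\bar\Delta+O_*(T^{-3/4}).\tag{D.5}$$

**The starting value.** Step 5 gives $\check\rho-\rho=\bar\eta+\zeta$, with $\zeta_j=(1-\bar c_j)(\rho_j^\dagger-\rho_j)$. Telescoping gives

$$\rho_j^\dagger-\rho_j=\sum_{r=3}^{\kappa+3}\eta_j^r\prod_{k=3}^{r-1}(1-c_j^k)-\rho_j\prod_{k=3}^{\kappa+3}(1-c_j^k).$$

In $a_\rho^\top\zeta$, the coefficients of $\eta^r$ are independent of copy $r$ given $\mathcal F$. By (B.1) and (B.5), the term with $\eta^r$ has conditional second moment $\lesssim T^{-1}\sum_ja_{\rho,j}^2\delta_j^2$. It is therefore $O_*(1/T)$.

Determinants from different copies are independent given $\pi$. By (B.1), the remaining term has expected absolute value

$$\lesssim\sum_j|a_{\rho,j}|\,\mathbb E\tau_j^{\kappa+2}\lesssim T^{\kappa/2}\,T^{-(\kappa+2)/2}=1/T.$$

This is the only use of the restriction on $a_\rho$. By (4) and (D.5),

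$$a^\top(\hat\theta-\theta)=a^\top\bar\Delta+a_\rho^\top\zeta+\hat\lambda^\top\hat s[\mathcal T]=\lambda^\top s[\mathcal T]+O_*(T^{-3/4}),$$

which is conclusion 1.

**Normality and variance.** Given $\pi$, the variables $\lambda^\top s_t$, $t\in\mathcal T$, are independent and centered with bounded fourth moments. Since $|\mathcal T|/T\to1$, their average variance is $\nu^2+o(1)$, uniformly in $\pi$. Lyapunov's theorem gives conclusion 2.

Chebyshev's inequality gives $|\mathcal T|^{-1}\sum_{t\in\mathcal T}(\lambda^\top s_t)^2=\nu^2+o_p(1)$. By (D.2)–(D.4), (A.2) and (B.5),

$$\mathbb E_0(\hat\lambda^\top\hat s_t-\lambda^\top s_t)^2\lesssim\varrho^2=O_*(T^{-1/2})$$

uniformly in $t\in\mathcal T$. The triangle inequality then gives $\hat\nu-\nu\xrightarrow{p}0$, which is conclusion 3. ∎
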